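# On the Duration of Error Permanence in Causal Video Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a causal video decoder stays wrong after a lost first frame when its output must have exactly the joint distribution of the source. Salehkalaibar et al. observed that this constraint propagates early mistakes, and called the effect *error permanence*. For a stationary Markov source with mixing time $\tau$, a decoder with enough lookahead shows at most $2\tau$ wrong frames on average. Without lookahead we find two different laws.

If there are $N$ possible frames, $O(\tau\sqrt N)$ wrong frames always suffice, and $\sqrt N-1$ can be necessary even when $\tau\le5$. If the distributions of adjacent frames and of frames two apart have overlap $\gamma$, the worst case is $\Theta(\tau^2/\gamma)$, whatever the alphabet. Both laws are typical: random sparse sources need $N^{1/2+o(1)}$ wrong frames when their transitions are one-way, and $\Theta(\log^2N)$ when they are reversible. Without either hypothesis, the error can last forever even though $\tau=2$.

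## 1 Introduction

A perceptual codec must produce output that is close to the source and is also distributed like it [2]. For causal video compression, Salehkalaibar, Phan, Chen, Yu and Khisti [1] compared two perception loss functions (PLFs). One matches framewise marginal distributions (PLF-FMD), and the other matches the joint distribution of all frames so far (PLF-JD). Under PLF-JD, a poor first reconstruction contaminates later ones even if the later frames are sent losslessly.

Their sharpest example is a static scene, for which the decoder must repeat its first output forever. But a static scene never forgets its own first frame either. We ask: **when the source does forget its past, how soon can the decoder forget its mistake?**

The Gauss-Markov model of [1] gives little hint of the answer, because there causality costs at most a factor of two (Remark 2). For general Markov sources we prove the following.

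- *A square-root law.* If one frame has entropy $H$ nats and the mixing time is $\tau$, some decoder with zero PLF-JD shows at most $87\tau e^{H/2}$ wrong frames on average. Waiting for a chance agreement gives the bound $4\tau e^H$. The exponent $1/2$ is optimal (Theorem 1).

- *A quadratic law.* Suppose that a skipped frame escapes notice with probability $\gamma$, in the sense of Definition 2. Then $O(\tau^2/\gamma)$ wrong frames suffice on any alphabet. The bound is sharp in both parameters simultaneously (Theorems 2 and 3).

- *Typical and extreme sources.* Random sparse sources attain the first bound up to logarithms, and their reversible versions attain the second up to constants (Theorem 4). There is also a bounded source with $\tau=2$ whose distortion stays bounded away from zero at every finite first-frame rate (Theorem 5).

### Related Work

*Error permanence.* Later work changes the perception loss [3, 4], or optimizes linear filters for Gaussian models under the joint constraint [5]. Recovery from erasures without a perception constraint is studied in [6]. We know of no earlier work on the recovery time of general Markov sources under PLF-JD.

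*Couplings of Markov chains.* Our decoders are causal couplings [7] of a chain with itself. Couplings that see the future meet within the order of the mixing time [8]. In *bicausal* couplings, each copy follows the transition kernel given the past of both. They can be optimized by dynamic programming [9], but may need exponential time for rapidly mixing lazy chains [10]. Theorem 2 shows that constraining only one copy in this way reduces the gap to a square. Pursuit of a random walker on an undirected graph, with no constraint on the pursuer's law, is studied in [11].

*Techniques.* Lemma 1 clips a likelihood ratio and then completes the output law by a residual. This is the device used by Beiglböck and Zona [12] for causal total variation, where the aim is agreement at every step. We apply it to an arbitrary target coupling and combine it with the conservation law for directed information [13]. The resulting square root resembles Kitaev's coin-flipping bound (see [14]). The catch-up step in Theorem 2 is a causal version of the coupling idea behind the zero-two law [15, 16], and its practical analogue is adaptive playout [17]. Theorem 5 uses a negative-moment drift function in the manner of [18].

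## 2 System Model

The frames $X_1,X_2,\ldots$ form a stationary Markov chain on a Borel subset $\mathcal X$ of Euclidean space, with kernel $P$ and marginal $\pi$. We write $X^j=(X_1,\ldots,X_j)$ and measure information in nats.

Codes are as in [1]. All randomness is collected in a shared variable $K$ that is independent of the source. The prefix-free message $M_j$ is a function of $(X^j,K)$ with expected length at most $R_j$. The reconstruction $\hat X_j$ is a function of $(M^j,K)$, and its distortion is $D_j=\mathbb E\|X_j-\hat X_j\|^2$. The code satisfies *0-PLF-JD* if $\hat X^j$ and $X^j$ have the same law for every $j$. With $\mathcal F_j=\sigma(K,X^j)$, the reconstruction $\hat X_j$ is $\mathcal F_j$-measurable and

$$\Pr(X_{j+1}\in\cdot\mid\mathcal F_j)=P(X_j,\cdot).\tag{1}$$

To isolate error permanence, we take $R_1=0$ and leave all later rates unlimited.

**Definition 1 (Permanence).** A *recovery decoder* is a reconstruction $\hat X_1=g_1(K)$, $\hat X_j=g_j(X^j,K)$ for $j\ge2$, that satisfies 0-PLF-JD. The *permanence* of the source is

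$$\Pi=\inf\sum_{j\ge1}\Pr(\hat X_j\ne X_j),$$

where the infimum is over recovery decoders. A decoder with *lookahead* $\ell$ may instead use $X^{j+\ell}$ at step $j\ge2$.

**Definition 2 (Mixing time and skip overlap).** Let

$$\tau=\min\{t\ge1:P^t(x,\cdot)\ge\pi/2\text{ for all }x\},\qquad \gamma_k=1-\|P_{X_1X_2}-P_{X_1X_{k+2}}\|_{\rm TV}.$$

We assume that $\tau<\infty$. This is the separation mixing time, which for finite reversible chains is within a constant factor of the usual one [19]. The overlap $\gamma_k\in[0,1]$ measures how hard it is to tell whether $k$ frames were removed between two given frames.

Permanence also governs finite-rate codes, where it bounds the cost of sending the first message one step late.

**Proposition 1.** *Let $\mathcal X$ have diameter $\Delta<\infty$. Suppose a 0-PLF-JD code has rates $(R_1,R_2,R_3,\ldots)$ and distortions $D_j$. Then for every $\epsilon>0$, some 0-PLF-JD code has rates $(0,R_1+R_2,R_3,\ldots)$ and distortions $D_j'$ with*

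$$\sum_j|D_j'-D_j|\le\Delta^2(\Pi+\epsilon).$$

*Conversely, if distinct frames are at distance at least $\delta$, every 0-PLF-JD code with $R_1=0$ has $\sum_jD_j\ge\delta^2\Pi$.*

*Proof.* Send $M_1$ together with $M_2$. The original reconstruction has the law of the source, so it can be fed to a recovery decoder that uses independent randomness. Each frame on which the two outputs differ changes the squared error by at most $\Delta^2$. The converse follows from Definition 1. ∎

The finite alphabets in our examples can be embedded as standard basis vectors. The least total distortion at $R_1=0$ is then exactly $2\Pi$.

**Remark 1 (Benchmarks).** Under PLF-FMD, only the first frame need be wrong. Under PLF-JD with lookahead $\tau-1$, at most $2\tau$ frames need be wrong on average (Appendix A). Anything beyond this is due to causality.

**Remark 2 (Gauss-Markov sources).** Let the variance be $\sigma^2$ and the correlation $\rho$. If $\hat X_1$ is independent of the source, 0-PLF-JD gives $\mathbb E[\hat X_j-X_j\mid\hat X_1]=\rho^{j-1}\hat X_1$. Hence $D_j\ge\rho^{2(j-1)}\sigma^2$ with any lookahead. Copying the innovations is causal and attains twice this value.

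## 3 Recovery for Finite Alphabets

In this section we assume only that the alphabet is finite.

**Theorem 1.** *If $|\mathcal X|=N<\infty$ and $H=H(X_1)$, then*

$$\Pi\le87\,\tau\,e^{H/2}\le87\,\tau\sqrt N.$$

*For every prime $q\ge5$, there is a source with $N=q^2$ equiprobable frames, $\tau\le5$ and $\Pi\ge\sqrt N-1$.*

*Proof.* See Appendices B and D. ∎

The main tool converts a noncausal coupling into a causal one, and does not require the Markov property. For a law $Q$ of two sequences $(X^n,Y^n)$, let

$$J(Q)=\sum_{t=1}^nI_Q(X_t;Y^{t-1}\mid X^{t-1}).$$

This is the directed information from the past of $Y$ to $X$.

**Lemma 1 (Undetectable steering).** *Let $\mu,\nu$ be laws on $\mathcal X^n$, with $\mathcal X$ finite. Suppose the marginals of $Q$ satisfy $Q_X\le\kappa\mu$ and $Q_Y\le\kappa\nu$. Then some randomized causal rule turns $X^n\sim\mu$ into a sequence $Y^n$ with law exactly $\nu$, such that*

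$$\Pr\big((X^n,Y^n)\in\operatorname{supp}Q\big)\ge\kappa^{-2}e^{-1-J(Q)}.$$

*Proof.* See Appendix B. ∎

We apply the lemma to two paths that end at a common random frame. Their mutual information is $H$. The decoder can create the part of this dependence that flows from the source to the reconstruction, and needs luck only for the part that flows the other way. By symmetry, that part is at most $H/2$ on average.

## 4 Recovery When Frames Can Be Skipped

### 4.1 Achievability

If a frame can occasionally be dropped unnoticed, the size of the alphabet no longer matters.

**Theorem 2.** *On any alphabet, for every $k\ge1$ with $\gamma_k>0$,*

$$\Pi\le2208\,\frac{k\lceil\tau/k\rceil^2}{\gamma_k}.$$

*Proof.* See Appendix C. ∎

The decoder first generates a plausible path to a frame that the source has already shown. It then plays the source with a lag of order $\tau$, dropping and inserting frames in a way that preserves the law exactly. The lag performs a symmetric random walk, so it reaches zero after a quadratic number of such edits.

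If the source repeats its frame with probability at least $\alpha$ from every state, then $P^2\ge\alpha P$ and $\gamma_1\ge\alpha$. Hence every lazy chain has a causal coupling that coalesces in expected time $O(\tau^2)$.

### 4.2 Converse

Call a recovery decoder *bicausal* if $\Pr(\hat X_{j+1}\in\cdot\mid X^j,\hat X^j)=P(\hat X_j,\cdot)$ for all $j$.

**Theorem 3.** *(a) For every integer $t\ge10$ and every $\gamma\in(0,1/2]$, there is a finite source with $\tau\le t$, $\gamma_1\ge\gamma$ and*

$$\Pi\ge\frac{t^2}{4\cdot10^5\,\gamma}.$$

*The bound remains valid for decoders with lookahead at most $t/26$.*

*(b) There are sources with $\tau\le10$, $\gamma_1\ge1/2$ and arbitrarily large $N$ on which every bicausal decoder shows at least $\sqrt N$ wrong frames on average.*

*Proof.* See Appendix D. ∎

Theorems 2 and 3(a) together give

$$\sup\{\Pi:\tau\le t,\ \gamma_1\ge\gamma\}=\Theta(t^2/\gamma).$$

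The sources in part (b) have $\Pi=O(1)$ by Theorem 2. So a good decoder cannot in general sample each frame afresh from the transition kernel. Its next frame must sometimes be predictable to a viewer who also sees the source.

## 5 Random Sparse Sources

The converses above use algebraic sources. The same behavior occurs for almost all sources in two natural families with bounded entropy rate.

Fix $d\ge3$, and let $\sigma_1,\ldots,\sigma_d$ be independent uniform permutations of $N$ frames. At each step, the *one-way source* applies a uniformly chosen $\sigma_i$. The *two-way source* applies a uniformly chosen $\sigma_i^{\pm1}$.

**Theorem 4.** *With probability tending to one as $N\to\infty$, both sources have $\tau=\Theta(\log N)$, and*

$$c\,\frac{\sqrt N}{\log^3N}\le\Pi_{\text{one-way}}\le C\sqrt N\log N,\qquad c\log^2N\le\Pi_{\text{two-way}}\le C\log^2N.$$

*Here $c,C>0$ depend only on $d$.*

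*Proof.* See Appendix E. ∎

The two sources have the same frame entropy and comparable mixing times. Allowing transitions to be undone reduces the permanence from a power of $N$ to $\log^2N$.

## 6 A Rapidly Mixing Source with Permanent Error

Theorems 1 and 2 leave open the case of an infinite alphabet with $\gamma_k=0$ for all $k$. In that case even approximate recovery can fail.

**Theorem 5.** *There are a constant $c>0$ and a Markov source on $[0,1)^2$ with $\tau=2$ that have the following property. Every 0-PLF-JD code with $R_1<\infty$ satisfies*

$$\liminf_{j\to\infty}D_j\ge c,$$

*even if the decoder is given $X^j$ exactly at every step $j\ge2$.*

*Proof.* See Appendix F. ∎

The constant $c$ does not depend on $R_1$. By Remark 1, a single frame of lookahead lets a decoder for this source recover exactly, with at most four wrong frames on average.

## 7 Conclusions

The mixing time of a source does not by itself control how long a perfectly realistic causal decoder stays wrong. It does so together with either the frame entropy or the skip overlap. The optimal exponent in the entropy is $1/2$, and the optimal bound in terms of the overlap is $\Theta(\tau^2/\gamma)$. Both decoders can be attached to an existing 0-PLF-JD code without changing its messages.

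## Appendix A: Attempts and Splicing

A *bridge of length $L$ from $y$ to $z$* is a sample of the next $L$ states of the chain started at $y$, conditioned to end at $z$. Since $\mathcal X$ is standard Borel, bridges and the densities used below can be chosen jointly measurable in their arguments.

An *$n$-step attempt from $(x,y)$* is a randomized causal rule that reads $X_1,\ldots,X_n$, distributed as the chain started at $X_0=x$. Its output $Y_1,\ldots,Y_n$ must be distributed as the chain started at $Y_0=y$. The attempt *succeeds* if $Y_n=X_n$.

**Lemma 2.** *Suppose every pair $(x,y)$ has an $n$-step attempt, measurable in $(x,y)$, that succeeds with probability at least $p$. Then $\Pi\le n/p$.*

*Proof.* Draw $\hat X_1\sim\pi$ independently of the source. Run successive attempts with fresh randomness, and copy the source after the first success.

Condition on everything that precedes an attempt. By (1), its input is the chain started at the current source frame. Its output is therefore the chain started at the current reconstruction. The same holds during copying, so the decoder satisfies 0-PLF-JD. Finally, $\Pr(\hat X_j\ne X_j)\le(1-p)^{\lfloor(j-1)/n\rfloor}$, and these bounds sum to $n/p$. ∎

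*Splicing.* Let $L\ge\tau$, so that $P^L(x,\cdot)\ge\pi/2$ for all $x$. Given a state $y$ and a sample $Z\sim P^L(x,\cdot)$, *accept* with probability $\frac12\frac{d\pi}{dP^L(x,\cdot)}(Z)$. On acceptance set $Z'=Z$. Otherwise draw $Z'$ from the probability measure $2P^L(y,\cdot)-\pi$. Output a bridge of length $L$ from $y$ to $Z'$.

Acceptance has probability $1/2$, and conditionally on it $Z\sim\pi$. Hence $Z'\sim P^L(y,\cdot)$, and the output is distributed as $L$ steps of the chain from $y$.

With lookahead $\tau-1$, the decoder can splice to $Z=X_\tau$ at the start of each attempt. The proof of Lemma 2, with $n=\tau$ and $p=1/2$, then gives the bound in Remark 1.

## Appendix B: The Square-Root Bound

### B.1 Proof of Lemma 1

Let $L_0=1$ and

$$L_t=\prod_{s\le t}\frac{Q(x_s\mid x^{s-1},y^{s-1})}{\mu(x_s\mid x^{s-1})},\qquad G_t=\min_{0\le s\le t}L_s.$$

Both quantities depend only on $(x^t,y^{t-1})$.

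*Active mode.* The rule starts *active* with probability $1/\kappa$. On reading $x_t$, an active rule stays active with probability $G_t/G_{t-1}$, and in that case outputs $y_t\sim Q(\cdot\mid x^t,y^{t-1})$. Once inactive, it remains inactive.

Let $a_t(x^t,y^t)$ be the probability of seeing this history and still being active. It vanishes when $Q(x^t,y^t)=0$. Otherwise,

$$a_t(x^t,y^t)=\frac{G_t}{\kappa}\prod_{s\le t}\mu(x_s\mid x^{s-1})\,Q(y_s\mid x^s,y^{s-1})=\frac{G_t}{\kappa L_t}\,Q(x^t,y^t).\tag{2}$$

Since $G_t\le L_t$ and $Q_Y\le\kappa\nu$, we have $b_t(y^t):=\sum_{x^t}a_t(x^t,y^t)\le\nu(y^t)$.

*Inactive mode.* An inactive rule, including one that has just become inactive, outputs $y_t$ with probability proportional to $\nu(y^t)-b_t(y^t)$.

Suppose inductively that $Y^{t-1}$ has its law under $\nu$. The probability of having output $y^{t-1}$ and being inactive at step $t$ is then

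$$\nu(y^{t-1})-\sum_{y_t}b_t(y^t),$$

which is exactly the sum of the weights. Hence

$$\Pr(Y^t=y^t)=b_t(y^t)+\big(\nu(y^t)-b_t(y^t)\big)=\nu(y^t).$$

*Success probability.* A rule that is active at the end has produced a point of $\operatorname{supp}Q$. By (2) and Jensen's inequality, this has probability

$$\kappa^{-1}\mathbb E_Q[G_n/L_n]\ge\kappa^{-1}\exp\big(\mathbb E_Q\ln G_n-\mathbb E_Q\ln L_n\big).$$

The chain rule gives $\mathbb E_Q\ln L_n=J(Q)+D(Q_X\|\mu)\le J(Q)+\ln\kappa$.

Under $Q$, the conditional mean of $L_{t-1}/L_t$ given $(x^{t-1},y^{t-1})$ is a sum of $\mu(x_t\mid x^{t-1})$ over some values of $x_t$, so it is at most one. Thus $1/L_t$ is a nonnegative supermartingale starting at one. Its maximal inequality gives $Q(-\ln G_n\ge u)\le e^{-u}$. Integrating over $u\ge0$ yields $\mathbb E_Q\ln G_n\ge-1$, which proves the lemma. ∎

### B.2 Proof of the Upper Bound in Theorem 1

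Discard states of probability zero. For states $u,v$, define $Q_{uv}$ as follows. Draw $Z\sim\pi$, and let $X^\tau$ and $Y^\tau$ be conditionally independent bridges of length $\tau$ from $u$ and $v$ to $Z$.

The density of the first marginal with respect to the chain from $u$ is $\pi(x_\tau)/P^\tau(u,x_\tau)\le2$. The same holds for the second marginal, so Lemma 1 applies with $\kappa=2$. On the support of $Q_{uv}$ we have $X_\tau=Y_\tau$.

Each path determines $Z$, and the paths are independent given $Z$. Hence $I(X^\tau;Y^\tau)=H$. By the chain rule,

$$\begin{aligned}I(X^t;Y^t)-I(X^{t-1};Y^{t-1})={}&I(X_t;Y^{t-1}\mid X^{t-1})+I(Y_t;X^{t-1}\mid Y^{t-1})\\&+I(X_t;Y_t\mid X^{t-1},Y^{t-1}).\end{aligned}$$

Sum over $t$ and drop the last term. Exchanging the paths turns $Q_{uv}$ into $Q_{vu}$, so

$$J(Q_{uv})+J(Q_{vu})\le H.$$

In particular, the mean of $J(Q_{uv})$ under $\pi\otimes\pi$ is at most $H/2$.

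An attempt from $(x,y)$ first runs independently of the source for $\tau$ steps. The resulting pair $(u,v)$ has law at least $\frac14\pi\otimes\pi$. For the next $\tau$ steps it applies Lemma 1 to $Q_{uv}$. By Jensen's inequality, it succeeds with probability at least

$$\frac14\sum_{u,v}\pi(u)\pi(v)\frac{e^{-J(Q_{uv})}}{4e}\ge\frac{e^{-H/2}}{16e}.$$

Lemma 2 gives $\Pi\le32e\,\tau e^{H/2}\le87\,\tau e^{H/2}$. ∎

## Appendix C: The Catch-Up Decoder

We prove Theorem 2. Put $\gamma=\gamma_k$, $m=\lceil\tau/k\rceil$ and $L=km$. Let

$$S(z,\cdot)=P(z,\cdot)\wedge P^{k+1}(z,\cdot),\qquad r(z)=S(z,\mathcal X),$$

where $\wedge$ is the minimum of two measures. Then $\int r\,d\pi=\gamma$.

### C.1 The Attempt

Starting from $(x,y)$, the decoder first outputs $L$ steps of the chain independently of the source. For the next $L$ steps it splices from $Y_L$ to $Z=X_L$, which it now knows. After a rejection it continues independently. After an acceptance we have $Y_{2L}=X_L$, and it proceeds in rounds.

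At the start of a round $Y_t=X_s$, where the *lag* $t-s$ is a nonnegative multiple of $k$. Initially $(s,t)=(L,2L)$. If the lag is zero, the decoder copies the source from then on. Otherwise it does the following.

1. Draw $\ell$ uniformly from $\{1,k+1\}$ and read $X_{s+\ell}$.
2. *Mark* the round with probability $\frac{dS(X_s,\cdot)}{dP^\ell(X_s,\cdot)}(X_{s+\ell})$.
3. Set $\ell'=k+2-\ell$ if the round is marked, and $\ell'=\ell$ otherwise.
4. Output a bridge of length $\ell'$ from $X_s$ to $X_{s+\ell}$, and replace $(s,t)$ by $(s+\ell,t+\ell')$.

*Causality.* A positive lag is at least $k$, so $s+\ell\le t+1$. The frame read in step 1 is therefore available when $Y_{t+1}$ is due.

*Realism.* At the start of a round, the decoder has used no source frame beyond $X_s=z$. Given everything used so far, the source after time $s$ is the chain from $z$. For either $i\in\{1,k+1\}$, adding the unmarked and marked cases gives the conditional probability

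$$\Pr(\ell'=i,\ X_{s+\ell}\in\cdot)=\tfrac12\big(P^i-S\big)(z,\cdot)+\tfrac12S(z,\cdot)=\tfrac12P^i(z,\cdot).$$

So, given the past and $\ell'$, the new block is distributed as $\ell'$ steps of the chain from $Y_t$. Reveal $\ell'$ first and then the block one frame at a time. Each frame follows $P$ given all that has been revealed, which includes all earlier output. Hence $Y$ is the chain from $y$.

### C.2 Success Probability

Condition on acceptance. For the analysis, continue steps 1 and 2 forever, advancing $s$ each time. Let $Z_i$ be the source frame reached after $i$ rounds, and let $\xi_i$ indicate that round $i$ is marked. Then $Z_0\sim\pi$, the chain $(Z_i)$ has kernel $\bar P=(P+P^{k+1})/2$, and $\mathbb E\xi_i=\gamma$.

Among $2m$ rounds, at least $m$ have $\ell=k+1$ with probability at least $1/2$. Hence $\bar P^{2m}(z,\cdot)\ge\pi/4$, which implies

$$|\bar P^ar(z)-\gamma|\le(3/4)^{\lfloor a/2m\rfloor}\qquad(a\ge0).$$

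For $i<j$, we have $\operatorname{Cov}(\xi_i,\xi_j)=\mathbb E\big[\xi_i\big(\bar P^{j-i-1}r(Z_i)-\gamma\big)\big]$. The absolute values of these covariances, summed over $j>i$, are at most $8m\gamma$. So the number of marks in $B$ rounds has mean $B\gamma$ and variance at most $17mB\gamma$.

Take $B=\lceil136m^2/\gamma\rceil$. By Chebyshev's inequality, there are at least $B\gamma/2\ge4m^2$ marks with probability at least $1-68m/(B\gamma)\ge1/2$.

In a marked round, the endpoint has the same measure $\frac12S(z,\cdot)$ for both values of $\ell$. Therefore, given all $(Z_i,\xi_i)$, the values of $\ell$ in marked rounds are independent and uniform. The lag divided by $k$ is thus a simple symmetric random walk started at $m$, taking one step per mark.

Let $W_n$ be a sum of $n$ independent fair signs. By reflection, the lag avoids zero for $n=4m^2$ marks with probability

$$\Pr(-m\le W_n<m)\le m/\sqrt n=1/2.$$

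Including acceptance, the lag reaches zero within $B$ rounds with probability at least $1/8$. We stop the attempt at time $2L+(k+1)B\le276km^2/\gamma$, by which these rounds are complete. Lemma 2 finishes the proof. ∎

## Appendix D: Converse Bounds

### D.1 The Source

We use the classical fact that short sums of points on the moment curve determine their summands. Let $m\ge2$, let $q>m$ be prime, and put $c(u)=(u,u^2,\ldots,u^m)\in\mathbb F_q^m$. The source has uniform marginal and

$$X_{j+1}=X_j+c(U_j).$$

The $U_j$ are independent. Each is set to $0$ with probability $\alpha\le1/2$ and is otherwise uniform on $\mathbb F_q$. Thus $\gamma_1\ge\alpha$.

*Mixing.* Weil's bound [20] states that $|\sum_u\psi(f(u))|\le(\deg f-1)\sqrt q$ for a nontrivial additive character $\psi$ and a polynomial $f$ with $1\le\deg f<q$. By Fourier inversion, the sum of $n$ uniform steps has a density, relative to the uniform law, that differs from one by at most

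$$q^m\big((m-1)/\sqrt q\big)^n.$$

For $m=2$, $\alpha=0$ and $q\ge5$, this gives $\tau\le5$. In general the bound tends to zero as $q\to\infty$, uniformly over $n\ge2m+1$. Among $4m+2$ steps, at least $2m+1$ are uniform with a probability that is strictly greater than $1/2$ and does not depend on $q$. So $\tau\le4m+2$ for all large $q$.

*Unique sums.* By Newton's identities, two multisets in $\mathbb F_q$ of the same size, at most $m$, are equal if their images under $c$ have the same sum. In particular, $c(u)-c(v)=z\ne0$ has at most one solution $(u,v)$. Hence two distinct frames have at most one common successor.

### D.2 Proof of the Lower Bound in Theorem 1 and of Theorem 3(b)

Take $m=2$. The first frame is wrong with probability $1-q^{-2}$.

Let $\alpha=0$. If $\hat X_j\ne X_j$, agreement at the next step requires the source to move to the common successor. By (1), this has conditional probability at most $1/q$. Therefore

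$$\Pi\ge(1-q^{-2})\sum_{j\ge0}(1-1/q)^j\ge q-1.$$

Now let $\alpha=1/2$ and let $q$ be large, so that $\tau\le10$. The common successor differs from at least one of the two current frames, and its transition probability from that frame is $1/(2q)$. A bicausal decoder therefore corrects an error with conditional probability at most $1/(2q)$ per step. It shows at least $2q(1-q^{-2})\ge\sqrt N$ wrong frames on average. ∎

### D.3 Proof of Theorem 3(a)

Let $\lambda(z)$ be the least number of points $c(u)$ that sum to $z$, capped at $m$. Since $c(0)=0$, a representation can always be padded with further points. Clearly $\lambda(z-c(v))\ge\lambda(z)-1$.

**Lemma 3.** *For every $z$, at most one $u$ satisfies $\lambda(z+c(u))<\min(\lambda(z)+1,m)$.*

*Proof.* Put $n=\min(\lambda(z),m-1)$, and suppose that $u\ne u'$ both satisfy the inequality. Write

$$z+c(u)=\sum_{i=1}^nc(v_i),\qquad z+c(u')=\sum_{i=1}^nc(v_i').$$

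The multisets $\{u',v_1,\ldots,v_n\}$ and $\{u,v_1',\ldots,v_n'\}$ have size $n+1\le m$ and the same sum under $c$, so they are equal. Thus $u$ is one of the $v_i$, and $z$ is a sum of $n-1$ points. This contradicts $\lambda(z)\ge n$. ∎

Take $m=\lfloor(t-2)/4\rfloor$ and $\alpha=\gamma$. Then $m-1\ge t/13$, and $\tau\le t$ for large $q$. Allow lookahead $\ell\le t/26$, and put

$$w=m-1-\ell\ge t/26,\qquad T=\Big\lceil\frac{w^2}{256\gamma}\Big\rceil.$$

Choose $q$ so large that $q\ge4T$ and the holding probability $\beta=\gamma+(1-\gamma)/q$ is at most $2\gamma$.

Define $\Lambda_j=\lambda(X_{j+\ell}-\hat X_j)$. Let $A_j$ indicate that $X_{j+\ell+1}\ne X_{j+\ell}$, and let $\hat A_j$ indicate that $\hat X_{j+1}\ne\hat X_j$. By 0-PLF-JD, each of these two sequences is i.i.d. Bernoulli$(1-\beta)$.

The difference $X_{1+\ell}-\hat X_1$ is uniform, and at most $q^{m-1}$ points have $\lambda<m$. So $\Pr(\Lambda_1<m)\le1/q$. Given $\mathcal F_{j+\ell}$, the next source step is nonzero and equal to the exceptional value of Lemma 3 with probability at most $1/q$. Hence, outside an event of probability at most $T/q\le1/4$,

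$$\Lambda_1=m,\qquad\Lambda_{j+1}\ge\min(\Lambda_j+A_j,m)-\hat A_j\quad(1\le j<T).\tag{3}$$

Suppose that (3) holds and $\hat X_j=X_j$ for some $j\le T$. Then $\Lambda_j\le\ell$. Let $s<j$ be the last time with $\Lambda_s=m$. We have $\Lambda_{s+1}\ge m-1$, and the cap in (3) is inactive at times $s+1,\ldots,j-1$. It follows that

$$\sum_{i=s+1}^{j-1}(\hat A_i-A_i)\ge w.$$

Some centered partial sum of $(A_i)$ or of $(\hat A_i)$ must then have absolute value at least $w/4$. Apply Kolmogorov's inequality to each sequence separately, so that their dependence is irrelevant. The probability of this event is at most $32\beta(T-1)/w^2\le1/4$.

Thus the first $T$ frames are all wrong with probability at least $1/2$. The expected number of wrong frames is at least $T/2\ge t^2/(512\cdot26^2\gamma)$. ∎

## Appendix E: Random Sparse Sources

We prove Theorem 4. Here "w.h.p." refers to the choice of permutations. We expose their values, and those of their inverses, one at a time. A *collision* is a newly exposed value that equals a state already seen. During the first $M$ exposures from at most two starting states, each is a collision with conditional probability at most $(M+2)/(N-M)$.

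### E.1 Upper Bounds

Let $S_i$ be the permutation matrices and let $A=\frac1d\sum_iS_i$. The two kernels are $A$ and $(A+A^{\mathsf T})/2$.

Friedman's theorem [21] states that, for independent uniform permutation matrices $V,W$ and any $\epsilon>0$, the matrix $V+V^{\mathsf T}+W+W^{\mathsf T}$ has norm at most $2\sqrt3+\epsilon$ on mean-zero vectors w.h.p. Take $V=S_1^{\mathsf T}S_2$ and $W=S_1^{\mathsf T}S_3$. This bounds the sum of four terms of $d^2A^{\mathsf T}A$ by $3.5$, and each remaining term has norm one.

Both kernels therefore have squared norm at most $1-1/(2d^2)$ on mean-zero vectors, so $\tau=O(\log N)$. Counting reachable states gives $(2d)^\tau\ge N$.

The one-way upper bound now follows from Theorem 1. The two-way source satisfies $P^3\ge P/(2d)$, so $\gamma_2\ge1/(2d)$ and Theorem 2 applies.

### E.2 Lower Bound for the One-Way Source

Let $h=\lfloor\frac12\log_dN\rfloor$. For a pair $(x,y)$, expose all edges leaving states that are reachable from $x$ or $y$ in fewer than $h$ steps. There are at most $3\sqrt N$ such edges. Let $\mathcal C(x,y)$ be the set of states entered by at least two of them.

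The size of $\mathcal C(x,y)$ is at most the number of collisions. For large $N$, this number is dominated by a binomial variable of mean at most $10$. It exceeds $\ln N$ with probability at most $(10e/\ln N)^{\ln N}=o(N^{-2})$. So w.h.p. $|\mathcal C(x,y)|\le\ln N$ for all pairs.

Let $\theta$ be the probability, given the permutations, that more than one word of length $h$ leads from $X_1$ to $X_{1+h}$. Two distinct words from a fixed state can have the same endpoint only if exposing their paths produces a collision. This has probability $O(h^2/N)$. Hence $\mathbb E\theta=O(d^hh^2/N)$, and Markov's inequality gives $\theta\le\ln^3N/\sqrt N$ w.h.p.

Fix permutations with these two properties, and fix any recovery decoder. If its first correct frame is at time $j>h$, the two paths enter $X_j$ by different edges. So $X_j\in\mathcal C(X_{j-h},\hat X_{j-h})$, which is an $\mathcal F_{j-h}$-measurable set. A state reached by a unique word has conditional probability $d^{-h}$. For large $N$, the probability that the first correct frame is at time $j$ is therefore at most

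$$\theta+d^{-h}\ln N\le2\ln^3N/\sqrt N.$$

For $j\le h$, agreement has probability at most $d^h/N\le N^{-1/2}$, because $X_j$ is uniform and independent of $\hat X_1$.

By a union bound, the first $\lfloor\sqrt N/(4\ln^3N)\rfloor$ frames are all wrong with probability at least $1/2$.

### E.3 Lower Bound for the Two-Way Source

The free group on $d$ generators acts on the states from the right. Write $|g|$ for reduced word length, and let $\operatorname{dist}(x,y)=\min\{|g|:y=xg\}$. Put

$$r=\lfloor\tfrac14\log_{2d-1}N\rfloor,\qquad b=\lceil r/8\rceil,\qquad T=\lfloor r^2/512\rfloor.$$

Call $x$ *good* if $g\mapsto xg$ is injective on $\{|g|\le r+2\}$. Exposing this ball takes $O(N^{1/4})$ values, so a fixed state fails to be good with probability $O(N^{-1/2})$. Hence w.h.p. all but a fraction $N^{-1/4}$ of the states are good. Fix such permutations and a recovery decoder.

Write $X_{j+1}=X_ja_j$, with i.i.d. uniform letters independent of $(X_1,K)$. By 0-PLF-JD, on an extended probability space we can also write $\hat X_{j+1}=\hat X_j\hat a_j$ with i.i.d. uniform letters $\hat a_j$. Only the marginal law of this second sequence is used. When $X_j$ is good and $\operatorname{dist}(X_j,\hat X_j)\le r+1$, let $g_j$ be the unique word of length at most $r+1$ with $\hat X_j=X_jg_j$.

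Give the Cayley tree a height function such that each vertex has one neighbor one level lower and $2d-1$ neighbors one level higher. Let $h_j$ and $\hat h_j$ be the heights of $a_1\cdots a_{j-1}$ and $\hat a_1\cdots\hat a_{j-1}$. Each has i.i.d. increments $\pm1$, with the same law.

A simple random walk on this tree ever visits a given vertex at distance $b$ with probability $(2d-1)^{-b}$. It ever loses $b$ units of height with the same probability. Since $T(2d-1)^{-b}\to0$, the following hold with probability $1-o(1)$.

1. The states $X_1,\ldots,X_T$ are good, and $\operatorname{dist}(X_1,\hat X_1)\ge r$.
2. We have $\hat h_i>\hat h_s-b$ whenever $s\le T$ and $i\ge s$.
3. For every $s\le T$ such that $g_s$ is defined and $|g_s|\ge b$, the walk $(a_s\cdots a_i)_{i\ge s}$ never visits the length-$b$ prefix of $g_s$.

The third property uses causality: $g_s$ is independent of $a_s,a_{s+1},\ldots$.

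Suppose these properties hold and $\hat X_j=X_j$ for some $j\le T$. Let $s<j$ be the last time at which the distance is at least $r$. The distance changes by at most two per step, so $g_s,\ldots,g_j$ are all defined. For $s\le i<j$, the words $a_ig_{i+1}$ and $g_i\hat a_i$ both send $X_i$ to $\hat X_{i+1}$. They are equal because $X_i$ is good.

Put $w=a_s\cdots a_{j-1}$ and $\hat w=\hat a_s\cdots\hat a_{j-1}$. Since $g_j$ is the identity, $\hat w=g_s^{-1}w$. By property 3, the reduced words $g_s$ and $w$ have a common prefix of length at most $b-1$. Hence

$$|\hat w|\ge r+|w|-2(b-1)\ge r+h_j-h_s-2(b-1).$$

A walk on a tree visits the lowest point of the geodesic between its endpoints. Property 2 therefore gives

$$|\hat w|\le\hat h_j-\hat h_s+2(b-1).$$

Together these yield $(\hat h_j-\hat h_s)-(h_j-h_s)\ge r/2$. So one of the two centered height processes reaches absolute value $r/8$ by time $T$. By Kolmogorov's inequality, this has probability at most $128T/r^2\le1/4$. Thus $\Pi\ge(3/4-o(1))T$. ∎

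## Appendix F: Permanent Error

We prove Theorem 5. Identify $[0,1)$ with $\mathbb R/\mathbb Z$, and let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Let $\chi(t)$ be the complex unit vector at an angle of $t$ full turns. Then $4\langle t\rangle\le|\chi(t)-1|\le7\langle t\rangle$.

For positive integers $A,B$ to be chosen and $x=(u,v)$, define

$$\Phi(x)=\big(\chi(u),\chi(v),\chi(Au),\chi(Av)\big),\qquad F(x,w)=\operatorname{Re}\sum_{l=1}^4\Phi_l(x)\chi(lw).$$

We have $|F|\le4$, and $F$ is $70$-Lipschitz in $w$. From $x$, the source draws a uniform $W\in[0,1)$ and moves to

$$\big(W,\ Bu+F(x,W)\big)\bmod1.\tag{4}$$

### F.1 A Negative-Moment Estimate

Put $s=1/16$ and $\delta(x,y)=\|\Phi(x)-\Phi(y)\|$.

**Lemma 4.** *There is an absolute constant $C$ such that, for all $x\ne y$ and all real $a$,*

$$\int_0^1\langle a+F(x,w)-F(y,w)\rangle^{-s}\,dw\le C\,\delta(x,y)^{-s}.$$

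*Proof.* Write $\delta=\delta(x,y)$, and assume without loss of generality that $|a|\le1/2$. The integrand is at most

$$\sum_{|n|\le9}|a-n+F(x,w)-F(y,w)|^{-s}.$$

Each absolute value equals $|p(\chi(w))|$ for a polynomial $p$ of degree at most $8$ that has a coefficient of modulus at least $\delta/4$.

Factor $p(z)=p_0\prod_i(z-z_i)$. Every coefficient has modulus at most $2^8|p_0|\prod_i\max(1,|z_i|)$. Let $\zeta_i$ be a point of the unit circle nearest to $z_i$. For $|z|=1$,

$$|z-z_i|\ge\tfrac12\max(1,|z_i|)\,|z-\zeta_i|.$$

For $|z_i|\le1$ this follows from the triangle inequality. The other case reduces to it through the identity $|z-z_i|=|z_i|\,|z-1/\bar z_i|$. Consequently,

$$|p(z)|\ge2^{-18}\,\delta\prod_i|z-\zeta_i|.$$

There are at most eight factors, and $\int_0^1|\chi(w)-1|^{-1/2}dw<\infty$. Hölder's inequality completes the proof. ∎

### F.2 The Distortion Floor

Write $X_j=(u_j,v_j)$ and $\hat X_j=(\hat u_j,\hat v_j)$, and let $\rho_j=\langle u_j-\hat u_j\rangle+\langle v_j-\hat v_j\rangle$.

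By 0-PLF-JD, the reconstruction also obeys (4) almost surely, with $\hat u_{j+1}$ in place of $W$. Whatever the value of $\hat u_{j+1}$, the Lipschitz bound gives

$$\big\langle B(u_j-\hat u_j)+F(X_j,u_{j+1})-F(\hat X_j,u_{j+1})\big\rangle\le70\,\rho_{j+1}.$$

Given $\mathcal F_j$, the variable $u_{j+1}$ is uniform. Lemma 4 therefore yields

$$\mathbb E[\rho_{j+1}^{-s}\mid\mathcal F_j]\le C_0\,\delta(X_j,\hat X_j)^{-s},$$

where $C_0$ depends on neither $A$ nor $B$.

If $\rho_j\le1/(2A)$, the last two coordinates of $\Phi$ give $\delta(X_j,\hat X_j)\ge2A\rho_j$. Otherwise the first two give $\delta(X_j,\hat X_j)\ge2\rho_j\ge1/A$. Fix $A$ with $C_0(2A)^{-s}\le1/2$. Then

$$\mathbb E[\rho_{j+1}^{-s}\mid\mathcal F_j]\le\tfrac12\rho_j^{-s}+C_0A^s.$$

Iterating and applying Jensen's inequality to $t\mapsto t^{-32}$, we obtain, on the event $\rho_1>0$,

$$\mathbb E[\rho_j^2\mid\mathcal F_1]\ge\big(2^{1-j}\rho_1^{-s}+2C_0A^s\big)^{-32}.$$

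If $R_1<\infty$, then given $K$ the frame $\hat X_1$ takes only countably many values. The frame $X_1$ is independent of $K$ and has a density, as shown below. So $\rho_1>0$ almost surely. Since $\|X_j-\hat X_j\|^2\ge\rho_j^2/2$, Fatou's lemma gives

$$\liminf_jD_j\ge\tfrac12(2C_0A^s)^{-32}>0.$$

### F.3 Mixing

Start from $x=(u,v)$ and apply (4) twice, with uniform variables $W$ and $W'$. The first coordinate of the result is $W'$. Given $W'$, the second is $BW+\psi(W)\bmod1$, where

$$\psi(w)=F\big((w,\,Bu+F(x,w)),\,W'\big).$$

This function is smooth and $1$-periodic, and $|\psi'|\le C_1$ for a constant $C_1$ that depends only on $A$.

Fix $B\ge4C_1$. The circle map $w\mapsto Bw+\psi(w)$ is then exactly $B$-to-one, with derivative between $3B/4$ and $5B/4$. So $P^2(x,\cdot)$ has a Lebesgue density between $4/5$ and $4/3$.

By Doeblin's theorem, the chain has a unique invariant law $\pi$. Since $\pi=\pi P^2$, it has a density bounded by $4/3$. Hence $P^2(x,\cdot)\ge\frac35\pi$. As $P(x,\cdot)$ is singular with respect to $\pi$, we have $\tau=2$. ∎

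## Appendix G: Limitations

The results concern stationary Markov sources with a known kernel and exactly zero perception loss. We do not treat hidden Markov sources or a positive perception budget. Theorem 1 has the optimal exponent in $N$, but we do not determine the optimal joint dependence on $\tau$ and $N$. The constants are not optimized, and the decoders require exact sampling of bridges, whose computational cost we do not address.
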